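\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,times}
\usepackage[margin=1.05in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}_{\rm c}}
\newcommand{\Es}{\mathcal{E}_{\rm sc}}
\newcommand{\spn}{\operatorname{span}}

\title{The Optimal Trade-Off Between Full Gradients and Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed optimization minimizes a smooth convex risk using $K$ exact gradients and $N$ sampled losses. Its optimal rate was left open when the model was introduced in 2013. Finite-sum lower bounds do not apply, because a sampled loss can be reused without limit, and reuse provably helps in moderate dimension. This work determines the dimension-free trade-off, up to a constant factor in $K$, over all randomized algorithms. The minimax error is $\Theta(N^{-1+2^{-K}})$ until $K$ approaches $\log_2\log_2N$, and $\Theta(1/(K(K+N)))$ once $K$ is twice as large. For strongly convex risks with condition number $\kappa$, it is $(1+\sqrt{(1+N/K)/\kappa})^{-\Theta(K)}$. These rates are attained by methods that discard each sample after one step. The lower bounds come from two families of random quadratics. They also show that reuse saves at most a factor $O(K/\ln d)$ in samples when the dimension $d$ lies between a polynomial and an exponential in $K$.
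\end{abstract}

\section{Introduction}
This paper concerns the risk minimization problem
\begin{align}\label{eq.prob}
\min_{x\in\R^d}F(x):=\E_{f\sim\mathcal D}[f(x)]
\end{align}
where every loss $f$ is convex with an $L$-Lipschitz gradient. Empirical risk minimization is the case where $\mathcal D$ is uniform on a finite list. Two kinds of information about $F$ are commonly available. A \emph{full gradient} $\nabla F(x)$ is exact, but costs a pass over the data or a round of communication. With $K$ of them, accelerated gradient descent (AGD) has error $O(1/K^2)$ \citep{nesterov2004}. A \emph{sample} $f\sim\mathcal D$ is cheap, but $N$ samples alone only give error $O(1/\sqrt N)$, even with bounded gradient variance.

\citet{mahdavi2013} proposed to combine the two resources and count them separately. They called the model \emph{mixed optimization}.
\begin{definition}
A $(K,N)$-algorithm receives $N$ independent losses from $\mathcal D$, which it may inspect without restriction. It queries $(F(x),\nabla F(x))$ at no more than $K$ adaptively chosen points, and outputs a point $\hat x$. It may be randomized, and its computation is unbounded.
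\end{definition}
They obtained error $O(1/N)$ with $K=O(\ln N)$, and asked whether a better rate is possible with so few full gradients. For strongly convex problems with condition number $\kappa$, \citet{zhang2013} reached accuracy $\epsilon$ with $K=O(\ln\frac1\epsilon)$ and $N=O(\kappa^2\ln\frac1\epsilon)$. The same model describes statistical preconditioning, where a server solves subproblems on its own sample and collects one full gradient per round \citep{shamir2014,hendrikx2020}.

The upper bounds have improved several times. SVRG replaces $\kappa^2$ by $\kappa$ \citep{johnson2013}. Its accelerated versions \citep{allen2017,song2020} give the curve $KN\approx\kappa$, up to logarithms. \citet{jin2025} showed that samples can be reused across subproblems that are solved accurately and then randomly perturbed. This gives the better curve $K^2N\approx\kappa$, up to polylogarithmic factors.

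Less is known about lower bounds. Those for finite sums \citep{woodworth2016,hannah2018} charge for every evaluation of a loss. They constrain the number of stochastic gradient \emph{evaluations}, and do not cover a method that extracts everything from the losses it holds. \citet{lee2017} allow free local work and prove a bound of order $\sqrt{\kappa/N}$ rounds for a restricted class of distributed methods with $N$ losses per machine. This has the shape of the curve $K^2N\approx\kappa$. We show that in high dimension the correct curve is nevertheless $K(K+N)\approx\kappa$.

The contributions are the following.
\begin{itemize}
\item Every $(K,N)$-algorithm has worst-case error $\Omega(1/(K(K+N)))$ on convex problems, and needs $K(K+N)=\Omega(\kappa\ln^2\frac1\epsilon)$ on strongly convex ones. In particular, the optimal rate with $\Theta(\ln N)$ full gradients is $\Theta(1/(N\ln N))$, which answers the question of \citet{mahdavi2013}.
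\item The bound is explicit in the dimension. It shows that the gain from reuse must shrink as $\ln d$ grows, and that it disappears when $\ln d$ is of order $K$.
\item For each fixed $K$, the minimax errors are $\Theta(N^{-1+2^{-K}})$ in the convex case and $\Theta((\kappa/N)^K)$ in the strongly convex case.
\item Together, these results give the number of full gradients needed for any sample size and accuracy, up to a constant factor. For convex problems with plentiful samples, they give it up to an additive constant.
\end{itemize}
The lower bounds are the new part. The matching algorithms are known schemes with suitably chosen inner loop lengths, and their analysis is included for completeness.

\textbf{Notation}. $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We write $x^*$ for a minimizer of $F$, and $h(x):=F(x)-F(x^*)$. Constants hidden by $O$, $\Omega$ and $\Theta$ are universal unless stated otherwise.

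\section{Preliminaries}
\subsection{Assumptions and Minimax Errors}
\begin{assumption}\label{as.1}
Almost every $f\sim\mathcal D$ is convex on $\R^d$ with an $L$-Lipschitz gradient, and $f(0)$ and $\nabla f(0)$ are integrable.
\end{assumption}
\begin{assumption}\label{as.2}
$F$ has a minimizer with $\|x^*\|\le R$.
\end{assumption}
\begin{assumption}\label{as.3}
$F$ is $\mu$-strongly convex and $h(0)\le\Delta$. We set $\kappa:=L/\mu$.
\end{assumption}
The dimension-free minimax error for convex problems is
\[
\Ec(K,N):=\sup_{d}\ \inf_{(K,N)\text{-algorithms}}\ \sup_{\mathcal D}\ \E[h(\hat x)]
\]
where $\mathcal D$ satisfies Assumptions \ref{as.1} and \ref{as.2} in $\R^d$. The error $\Es(K,N)$ is defined likewise under Assumptions \ref{as.1} and \ref{as.3}. By rescaling $x$ and $f$, the ratio $\Ec/(LR^2)$ depends only on $(K,N)$, and $\Es/\Delta$ depends only on $(K,N,\kappa)$. No bound on the gradient variance is assumed.

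\subsection{Recap of Variance Reduction with Two Budgets}
Without using any sample, AGD guarantees \citep[Section 2.2]{nesterov2004}
\begin{align}\label{eq.agd}
\Ec(K,N)\le 4LR^2/K^2,\qquad \Es(K,N)\le2\Delta e^{-K/\sqrt\kappa}.
\end{align}
Alg.~\ref{alg.vr} is the accelerated SVRG scheme of \citet{song2020}, written with a variable inner loop length. An outer loop uses one full gradient and $m_s$ new samples, and its step size is tied to $m_s$.

\begin{algorithm}[ht]
\caption{Accelerated SVRG with variable inner loop length}\label{alg.vr}
\begin{algorithmic}[1]
\State \textbf{Input:} starting point $x_0$, weight $A_0>0$, lengths $m_1,\dots,m_K$; set $w=z=x_0$
\For{$s=1,\dots,K$}
\State query $\nabla F(w)$; set $\eta=\sqrt{A_{s-1}/(2Lm_s)}$, $A_s=A_{s-1}+m_s\eta$, and $\theta=m_s\eta/A_s$
\For{$t=1,\dots,m_s$}
\State take an unused sample $f$, and set $y_t=(1-\theta)w+\theta z$
\State $v_t=\nabla f(y_t)-\nabla f(w)+\nabla F(w)$
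\State $z\leftarrow z-\eta v_t$, and $x_t=(1-\theta)w+\theta z$
\EndFor
\State $w\leftarrow\frac1{m_s}\sum_{t=1}^{m_s}x_t$
\EndFor
\State \textbf{Output:} $\hat x=w$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem.pot}
Under Assumption \ref{as.1}, Alg.~\ref{alg.vr} satisfies $A_K\E[h(\hat x)]\le A_0h(x_0)+\frac12\|x_0-x^*\|^2$.
\end{lemma}

\begin{proposition}\label{prop.up}
\textbf{(Upper bounds.)} Let $K,N\ge1$ and $\omega:=\sqrt{(1+N/K)/\kappa}$.
\begin{enumerate}
\item[i)] If $N\ge2^{K+1}$, then $\Ec(K,N)\le32LR^2N^{-1+2^{-K}}$.
\item[ii)] If $N\ge16$ and $K=\lceil\log_2\log_2N\rceil+j$ with $1\le j\le N/2$, then $\Ec(K,N)\le100LR^2/(jN)$.
\item[iii)] $\Es(K,N)\le2\Delta(1+\omega)^{-K/27}$.
\item[iv)] If $N\ge16\kappa K$, then $\Es(K,N)\le\Delta(64\kappa K/N)^K$.
\end{enumerate}
\end{proposition}
Part iv) uses plain SVRG with an average that favors late iterates, which lets a long inner loop pay off in full. Geometric weights of this kind appear in \citep{konecny2013,li2020}, and give a contraction of order $(\kappa/m)\ln(m/\kappa)$ per loop of length $m$. Linear weights with decreasing steps, as in \citep{lacoste2012}, remove the logarithm. All proofs are in the Appendix.

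\section{Lower Bounds for Mixed Optimization}
A sample can fail to describe $F$ in two ways. It can miss curvature altogether, or it can show a weak coupling buried in noise. The first failure governs large $K$, and the second governs small $K$.

\subsection{Curvature That the Sample Misses}
Suppose that each loss is curved in a given direction with probability $p$, independently across the directions of a hidden orthonormal basis. In high dimension, some directions are missed by all $N$ samples, as in the example of \citet{shalev2009}. Among the directions with mean curvature $pL$, the missed fraction is about $e^{-Np}$.

It may seem safe to treat all missed directions as having curvature $O(L/N)$. However, on these directions the algorithm can essentially only apply a polynomial of degree $K+1$ to the Hessian. A polynomial tuned to a short interval grows rapidly outside it, and this growth overcomes the weight $e^{-Np}$ up to $p\approx K/N$. The effective smoothness is therefore $LK/N$.

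\begin{theorem}\label{thm.miss}
\textbf{(Missed curvature.)} Let $K\ge0$, $N\ge1$, $\kappa>1$ and $0<\tau\le K+1$. Put $\rho:=\frac12\min\{1,\tau/N\}$, and let $d\ge17(K+2)^3e^\tau$. For every $(K,N)$-algorithm there is a distribution on quadratics in $\R^d$ that satisfies Assumptions \ref{as.1} and \ref{as.3}, and for which
\[
\E[h(\hat x)]\ge\frac\Delta6\bigg(1+\frac1{\sqrt{\rho(\kappa-1)}}\bigg)^{-24(K+1)}.
\]
\end{theorem}
The use of polynomials for lower bounds on quadratics goes back to \citet{nemirovsky1992}. To handle randomized algorithms, we use a short version of the block Krylov reduction of \citet{chewi2023}. The sample enters through the weight $(1-p)^N$ in the resulting extremal problem.

\begin{corollary}\label{cor.miss}
For $K,N,\tau,d$ as in Theorem \ref{thm.miss}, every $(K,N)$-algorithm has expected error at least $2^{-16}LR^2\min\{1,\tau/N\}/(K+1)^2$ on some instance in $\R^d$ that satisfies Assumptions \ref{as.1} and \ref{as.2}. In particular,
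\[
\Ec(K,N)\ge\frac{2^{-16}LR^2}{(K+1)\max\{K+1,N\}}.
\]
\end{corollary}

\subsection{Couplings That the Sample Blurs}
For fixed $K$, Corollary \ref{cor.miss} only gives $\Omega(1/N)$. The second construction splits $x$ into $K+1$ blocks, and couples adjacent blocks through hidden Gaussian matrices. Each coupling has strength at most $1/\sqrt N$, while each loss perturbs it by noise of unit size. The last block of $x^*$ is proportional to the product of all the hidden matrices. A full gradient advances this product by only one factor.

\begin{theorem}\label{thm.blur}
\textbf{(Blurred couplings.)} Let $K\ge0$.
\begin{enumerate}
\item[i)] If $N\ge32^{2^K}$, then $\Ec(K,N)\ge2^{-16}LR^2N^{-1+2^{-K}}$.
\item[ii)] If $N\ge\kappa\ge100$, then $\Es(K,N)\ge\frac\Delta9\big(\frac{\kappa}{200N}\big)^K$.
\end{enumerate}
\end{theorem}
With Proposition \ref{prop.up} i), this shows that one, two and three full gradients yield the minimax rates $N^{-1/2}$, $N^{-3/4}$ and $N^{-7/8}$. Neither construction depends on the population being infinite.

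\begin{proposition}\label{prop.finite}
\textbf{(Finite sums.)} Theorems \ref{thm.miss} and \ref{thm.blur} and Corollary \ref{cor.miss} remain true when $\mathcal D$ must be uniform on a finite list of losses, of unrestricted length.
\end{proposition}

\subsection{Reuse Depends on the Dimension}
For $d\ge17^2(K+2)^6$, we may take $\tau=\min\{K+1,\frac12\ln d\}$ in Corollary \ref{cor.miss}. For $K\ge1$, the minimax error in dimension $d$ is then
\begin{align}\label{eq.dim}
\Omega\bigg(\frac{LR^2\min\{K,N,\ln d\}}{NK^2}\bigg).
\end{align}
When $\ln d\le K\le N$, this is smaller than the rate $LR^2/(NK)$ by only a factor $K/\ln d$. Theorem \ref{thm.miss} likewise shows that the curve $K^2N\approx\kappa$ of \citet{jin2025} is optimal up to polylogarithmic factors when $d$ is polynomially large.

Those factors cannot be made independent of the size of the problem. For example, take $N=\lceil\sqrt\kappa\rceil$ and $\epsilon=\Delta/20$. The curve $K^2N\approx\kappa$ suggests about $\kappa^{1/4}$ full gradients. In high dimension, Theorem \ref{thm.miss} requires $\Omega(\sqrt\kappa)$, which is as many as AGD uses with no sample at all.

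\section{The Optimal Trade-Off}
Let $K_\epsilon(N)$ be the least $K$ with $\Ec(K,N)\le\epsilon$, and define
\[
\kappa_\epsilon:=\frac{LR^2}\epsilon,\qquad\Gamma:=\frac{\ln N}{\ln(2+N/\kappa_\epsilon)}.
\]
\begin{theorem}\label{thm.c}
\textbf{(Convex risks.)} For all $N\ge2$ and $\kappa_\epsilon>2^{16}$,
\[
K_\epsilon(N)=\Theta\Big(1+\min\Big\{\sqrt{\kappa_\epsilon},\frac{\kappa_\epsilon}N\Big\}+\ln(1+\Gamma)\Big).
\]
If in addition $N\ge64\kappa_\epsilon$, then $|K_\epsilon(N)-\log_2\Gamma|\le5$.
\end{theorem}
Thus fewer than $\sqrt{\kappa_\epsilon}$ samples save at most a constant factor. Beyond that point the number of full gradients falls like $1/N$, until it reaches order $\ln\ln\kappa_\epsilon$. To make it constant, one needs $N=\kappa_\epsilon^{1+\Omega(1)}$.

For $K=\Theta(\ln N)$, Corollary \ref{cor.miss} and Proposition \ref{prop.up} ii) give $\Ec=\Theta(LR^2/(N\ln N))$. This answer also holds when $x$ is confined to the ball of radius $R$, a bounded domain as in \citep{mahdavi2013}. The hard instance has its minimizer in that ball. For the upper bound, project $z$ in Line 7 and initialize $w$ by one projected gradient step from $0$, so that $h(w)\le LR^2/2$. The only change to the proof of Lemma \ref{lem.pot} is that \eqref{eq.three} becomes an inequality.

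\begin{theorem}\label{thm.sc}
\textbf{(Strongly convex risks.)} For all $K,N\ge1$ and $\kappa\ge2$, with $\omega=\sqrt{(1+N/K)/\kappa}$,
\[
\frac\Delta6(1+\omega)^{-96K}\le\Es(K,N)\le2\Delta(1+\omega)^{-K/27}.
\]
If $\kappa\ge100$ and $N\ge16\kappa K$, then $\Es(K,N)$ equals $\Delta(\kappa/N)^K$ up to factors that depend only on $K$.
\end{theorem}
Since $\ln(1+\omega)\le\omega$, reaching an accuracy $\epsilon<\Delta/6$ requires
\[
K(K+N)\ge\frac{\kappa}{96^2}\ln^2\frac{\Delta}{6\epsilon}.
\]
So for large $\kappa$, any method that uses $O(\ln\frac\Delta\epsilon)$ full gradients needs $\Omega(\kappa\ln\frac\Delta\epsilon)$ distinct samples, as many as SVRG uses. Moreover, once $K\ge N$, no preconditioner built from the sample improves the dimension-free exponent of AGD by more than a constant factor.

\section{Conclusions}
The dimension-free complexity of mixed optimization has been determined for smooth convex and strongly convex risks. Two effects limit what a sample can provide: i) curvature that every sampled loss misses, and ii) weak couplings that sampling noise hides. As a result, methods that use each sample for one step are optimal, even against methods with unlimited access to the sample. When the dimension is held fixed, a polylogarithmic gap remains between \eqref{eq.dim} and the rates obtained by reuse.

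\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proofs for the Upper Bounds}
\subsection{Proof of Lemma \ref{lem.pot}}
Fix an outer loop $s$. Let $z_t$ be the value of $z$ after inner step $t$, and put
\[
D_t=\tfrac12\|z_t-x^*\|^2,\quad\delta_t=z_t-z_{t-1},\quad e_t=v_t-\nabla F(y_t),\quad B_t=F(w)-F(y_t)-\langle\nabla F(y_t),w-y_t\rangle.
\]
The parameters satisfy $2L\eta\theta=1-\theta$. Given the past, $e_t$ has mean zero and $\E\|e_t\|^2\le\E\|\nabla f(y_t)-\nabla f(w)\|^2\le2LB_t$, by convexity and smoothness of $f$ \citep[Theorem 2.1.5]{nesterov2004}. The update of $z$ gives
\begin{align}\label{eq.three}
\eta\langle v_t,z_t-x^*\rangle=D_{t-1}-D_t-\tfrac12\|\delta_t\|^2.
\end{align}
Since $x_t=y_t+\theta\delta_t$, smoothness yields $F(x_t)\le F(y_t)+\theta\langle\nabla F(y_t),\delta_t\rangle+\frac{L\theta^2}2\|\delta_t\|^2$. Write
\[
\langle\nabla F(y_t),\delta_t\rangle=\langle\nabla F(y_t),x^*-z_{t-1}\rangle+\langle v_t,z_t-x^*\rangle-\langle e_t,z_{t-1}-x^*\rangle-\langle e_t,\delta_t\rangle.
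\]
Using \eqref{eq.three}, the bound $-\eta\langle e_t,\delta_t\rangle\le\eta^2\|e_t\|^2+\frac14\|\delta_t\|^2$, and $L\eta\theta\le\frac12$, we obtain, given the past,
\[
\E\Big[\frac\eta\theta F(x_t)+D_t\Big]\le\frac\eta\theta\Big[F(y_t)+\theta\langle\nabla F(y_t),x^*-z_{t-1}\rangle\Big]+D_{t-1}+2L\eta^2B_t.
\]
We have $\theta(x^*-z_{t-1})=\theta(x^*-y_t)+(1-\theta)(w-y_t)$. By convexity, the bracket on the right is at most $\theta F(x^*)+(1-\theta)(F(w)-B_t)$. The terms in $B_t$ cancel, leaving
\[
\E\Big[\frac\eta\theta h(x_t)+D_t\Big]\le\frac{\eta(1-\theta)}\theta h(w)+D_{t-1}.
\]
Sum over $t$, and use $m_s\eta/\theta=A_s$, $m_s\eta(1-\theta)/\theta=A_{s-1}$ and Jensen's inequality. This shows that $\E[A_sh(w)+\frac12\|z-x^*\|^2]$, evaluated at the end of loop $s$, does not increase with $s$. \qed

\subsection{Proof of Proposition \ref{prop.up}}
i) Scale so that $L=1$, and take $x_0=0$ and $A_0=1$. Since $h(0)\le R^2/2$, Lemma \ref{lem.pot} bounds the error by $R^2/A_K$. Choose $m_s=\lfloor2^{s-K-2}N\rfloor\ge2^{s-K-3}N$, which uses at most $N/2$ samples in total. From $A_s\ge\sqrt{m_sA_{s-1}/2}$, induction gives $A_s\ge2^{s-K-5}N^{1-2^{-s}}$. Now take $s=K$.

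ii) First run the schedule of i) with $k=\lceil\log_2\log_2N\rceil$ loops. This is allowed since $2^{k+1}\le4\log_2N\le N$, and it gives $A_k\ge N/64$. Continue with $j$ loops of length $m=\lfloor N/(2j)\rfloor\ge N/(4j)$. In these loops $m\le32A_{s-1}$, so $A_s\le5A_{s-1}$ and
\[
\sqrt{A_s}-\sqrt{A_{s-1}}=\frac{\sqrt{mA_{s-1}/2}}{\sqrt{A_s}+\sqrt{A_{s-1}}}\ge\frac{\sqrt m}5.
\]
Hence $A_K\ge j^2m/25\ge jN/100$.

iii) If $N<K$, then $1/\sqrt\kappa\ge\omega/\sqrt2$, and \eqref{eq.agd} suffices. Otherwise let $m=\lfloor N/K\rfloor\ge(1+N/K)/4$ and $q=\sqrt{m/(2\kappa)}\ge\omega/3$. Run $k$ loops of length $m$ with $A_0=1/\mu$. Then $\mu A_k\ge1+kq$ and $\frac12\|x_0-x^*\|^2\le h(x_0)/\mu$. So the run multiplies the expected error by at most $2/(1+kq)$.

Restart every $k=\lceil3/q\rceil$ loops. If $q\ge3$, the final error is at most $\Delta(1+q)^{-K/2}$. If $q<3$, then $k\le6/q$, and the error after the last complete run is at most $\Delta2^{-\lfloor K/k\rfloor}\le2\Delta(1+q)^{-K/9}$. Finally, $1+q\ge(1+\omega)^{1/3}$.

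iv) Let $m=\lfloor N/K\rfloor\ge N/(2K)\ge8\kappa$. From a snapshot $w=x_0$, take $m$ steps
\[
x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)-\nabla f(w)+\nabla F(w)\big),\qquad\eta_t=\frac2{\mu u_t}\le\frac1{4L},\qquad u_t=t+8\kappa,
\]
each with a new sample $f$. The direction has second moment at most $4L(h(x_t)+h(w))$ \citep{johnson2013}. With $r_t=\E\|x_t-x^*\|^2$, strong convexity gives
\[
r_{t+1}\le(1-\mu\eta_t)r_t-\eta_t\E h(x_t)+4L\eta_t^2h(w).
\]
Multiply by $u_t(u_t-1)$, telescope, and use $r_0\le2h(w)/\mu$ to get
\[
\sum_{t=0}^{m-1}(u_t-1)\E h(x_t)\le(64\kappa^2+8m\kappa)h(w)\le16m\kappa h(w).
\]
The weights $u_t-1$ sum to at least $m^2/2$. The weighted average of the iterates therefore has expected error at most $(32\kappa/m)h(w)$. Make it the next snapshot, and repeat $K$ times. \qed

\section{Proofs for Missed Curvature (Theorem \ref{thm.miss} and Corollary \ref{cor.miss})}
Throughout this section $J:=K+1$ and $s:=1/\sqrt{\rho(\kappa-1)}$. For $j=0,\dots,J$, define
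\[
p_j=\rho j^2/J^2,\qquad\lambda_j=\mu+(L-\mu)p_j,\qquad w_j=(1-p_j)^N.
\]
We have $1-p\ge e^{-2p}$ on $[0,\frac12]$, and $2N\rho\le\tau\le J$. Therefore
\begin{align}\label{eq.w}
w_j\ge e^{-\tau}\qquad\text{and}\qquad w_j\ge e^{-j^2/J}.
\end{align}

\subsection{A Weighted Polynomial Inequality}
\begin{lemma}\label{lem.poly}
There is a probability vector $(\nu_0,\dots,\nu_J)$ such that every polynomial $P$ of degree at most $J$ with $P(0)=1$ satisfies $\sum_j\nu_jw_jP(\lambda_j)^2\ge(1+s)^{-24J}$.
\end{lemma}
\begin{proof}
Lagrange interpolation gives $1=\sum_jc_jP(\lambda_j)$ with $c_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$. Put $Z=\sum_j|c_j|/\sqrt{w_j}$ and $\nu_j=|c_j|/(Z\sqrt{w_j})$. By the Cauchy--Schwarz inequality,
\[
1\le Z\sum_j\nu_j\sqrt{w_j}|P(\lambda_j)|\le Z\Big(\sum_j\nu_jw_jP(\lambda_j)^2\Big)^{1/2}.
\]
It remains to show that $Z\le(1+s)^{12J}$. With $y=sJ$, the node $\lambda_j$ is proportional to $j^2+y^2$. Thus $c_0=Q:=\prod_{i=1}^J(1+y^2/i^2)$. For $j\ge1$, the identity $\prod_{1\le i\le J,\,i\ne j}|i^2-j^2|=(J-j)!(J+j)!/(2j^2)$ gives
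\[
|c_j|=\frac{2Qy^2}{j^2+y^2}\cdot\frac{(J!)^2}{(J-j)!(J+j)!}.
\]
By \eqref{eq.w}, the last factor satisfies
\[
\frac{(J!)^2}{(J-j)!(J+j)!}=\prod_{i=1}^j\Big(1-\frac{2i-1}{J+i}\Big)\le e^{-j^2/(2J)}\le\sqrt{w_j}.
\]
Since $y^2/(j^2+y^2)\le\ln(1+y^2/j^2)$, it follows that $Z\le Q(1+2\ln Q)\le Q^3$. Comparing the sum $\ln Q$ with an integral gives $\ln Q\le J\phi(s)$, where $\phi(s)=\int_0^1\ln(1+s^2/t^2)\,dt$. Now $\phi(0)=0$ and
\[
\phi'(s)=\int_0^1\frac{2s}{t^2+s^2}\,dt\le\int_0^1\frac{4s}{(t+s)^2}\,dt=\frac4{1+s}.
\]
Hence $Q\le(1+s)^{4J}$, as required.
\end{proof}

\subsection{The Instance and Its Reduction to Polynomials}
Let $D=\lceil16(J+1)^2e^\tau\rceil$. Choose disjoint sets $I_0,\dots,I_J$ of $D$ coordinates each, which is possible by the assumption on $d$. Define a diagonal matrix $\Lambda$, a vector $\xi$, and a random vector $b\in\{0,1\}^d$ with independent entries, by
\[
\Lambda_{ii}=\lambda_j,\qquad\xi_i=\sqrt{\frac{2\Delta\nu_j}{\lambda_jD}},\qquad\Pr(b_i=1)=p_j\qquad\text{for }i\in I_j.
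\]
On the remaining coordinates, set $\Lambda_{ii}=\mu$ and $\xi_i=b_i=0$. Draw a Haar orthogonal matrix $U$ once. Given $U$, let $\mathcal D$ be the law of
\[
f_b(x)=\tfrac12x^\top U\big(\mu I+(L-\mu)\operatorname{diag}(b)\big)U^\top x-\langle U\Lambda\xi,x\rangle.
\]
Each loss is $\mu$-strongly convex and $L$-smooth. Moreover,
\begin{align}\label{eq.h}
h(x)=\tfrac12(U^\top x-\xi)^\top\Lambda(U^\top x-\xi),\qquad h(0)=\Delta.
\end{align}
Call a coordinate \emph{hit} if it equals $1$ in at least one of the $N$ sampled vectors $b$, and \emph{missed} otherwise.

\begin{lemma}\label{lem.kry}
For any $(K,N)$-algorithm, on an enlarged probability space there are independent standard Gaussian vectors $\gamma_1,\dots,\gamma_J\in\R^d$, independent of the sampled vectors $b$, such that almost surely
\[
U^\top\hat x\in\spn\{\Lambda\xi,\dots,\Lambda^J\xi\}+\mathcal V.
\]
Here $\mathcal V$ is spanned by the hit coordinate axes and by all $\Lambda^l\gamma_k$ with $l\ge0$ and $k\le J$.
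\end{lemma}
\begin{proof}
Condition on the sampled vectors $b$ and on the algorithm's random seed. We reveal $U$ gradually, using the following consequence of Haar invariance. Suppose that products $Uv$ and $U^\top u$ are revealed one at a time, each vector being chosen from what is already known. If $U$ is thereby known on a subspace $\mathcal S$, then it is conditionally a uniformly random isometry from $\mathcal S^\perp$ to $(U\mathcal S)^\perp$.

First reveal $U$ on the span $\mathcal S_0$ of $\Lambda\xi$ and the hit axes. This determines all $N$ sampled losses. Let $x^{(1)},\dots,x^{(K)}$ be the queries, and put $x^{(J)}=\hat x$.

Suppose that $U$ is known on $\mathcal S_{k-1}$ and that $x^{(k)}$ is determined. Choose a unit vector $u\perp U\mathcal S_{k-1}$ with $x^{(k)}\in U\mathcal S_{k-1}+\R u$, and reveal $U^\top u$. This vector is uniform on the unit sphere of $\mathcal S_{k-1}^\perp$. Multiply it by an independent $\chi$ variable with $\dim\mathcal S_{k-1}^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal S_{k-1}$. The result $\gamma_k$ is standard Gaussian given the past. (If $\mathcal S_{k-1}=\R^d$, simply draw $\gamma_k$ independently.) Now $U$ is known on $\mathcal S_k':=\mathcal S_{k-1}+\R\gamma_k$, and $U^\top x^{(k)}\in\mathcal S_k'$.

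If $k\le K$, reveal $U$ on $\mathcal S_k:=\mathcal S_k'+\Lambda\mathcal S_k'$. This determines $\nabla F(x^{(k)})=U\Lambda(U^\top x^{(k)}-\xi)$ and $F(x^{(k)})$, and hence $x^{(k+1)}$. Since $\Lambda\mathcal V\subseteq\mathcal V$, induction gives $\mathcal S_k\subseteq\spn\{\Lambda\xi,\dots,\Lambda^{k+1}\xi\}+\mathcal V$. The claim follows from $U^\top\hat x\in\mathcal S_K+\R\gamma_J$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.miss}}
By Lemma \ref{lem.kry}, $\xi-U^\top\hat x=P(\Lambda)\xi-v$ for some $v\in\mathcal V$ and some polynomial $P$ of degree at most $J$ with $P(0)=1$. Let $M_j$ be the set of missed coordinates in $I_j$. Let $T_j$ be the squared distance from the all-ones vector of $\R^{M_j}$ to the span of the restrictions of $\gamma_1,\dots,\gamma_J$ to $M_j$. The restriction of $v$ to $M_j$ lies in this span, since $\Lambda$ is scalar there. So \eqref{eq.h} gives
\[
h(\hat x)\ge\Delta\sum_{j=0}^J\nu_jP(\lambda_j)^2\,\frac{T_j}D.
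\]
The size $|M_j|$ is binomial with parameters $(D,w_j)$. By Chebyshev's inequality, $|M_j|<Dw_j/2$ with probability at most $4/(Dw_j)$. Given $M_j$, the span above is a uniformly random subspace of dimension $\min\{J,|M_j|\}$, so $\E[|M_j|-T_j]\le J$. By Markov's inequality, $|M_j|-T_j>Dw_j/4$ with probability at most $4J/(Dw_j)$.

By \eqref{eq.w} and a union bound, $T_j\ge Dw_j/4$ for all $j$, except with probability at most $4(J+1)^2e^\tau/D\le\frac14$. Lemma \ref{lem.poly} then shows that
\[
h(\hat x)\ge\frac\Delta4(1+s)^{-24J}\qquad\text{with probability at least }\tfrac34.
\]
Taking expectations and fixing a worst $U$ proves the theorem. Probability $\frac23$ would already suffice. \qed

\subsection{Proof of Corollary \ref{cor.miss}}
Apply Theorem \ref{thm.miss} with $\kappa=1+576J^2/\rho\le577J^2/\rho$ and $\Delta=\mu R^2/2$. Then $\|x^*\|^2\le2\Delta/\mu=R^2$ and $s=1/(24J)$. The expected error is at least
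\[
\frac\Delta{6e}=\frac{LR^2}{12e\kappa}\ge\frac{2^{-16}LR^2\min\{1,\tau/N\}}{J^2}.
\]
The second claim is the case $\tau=J$. \qed

\section{Proofs for Blurred Couplings (Theorem \ref{thm.blur})}
\subsection{The Instance}
Fix numbers $\alpha_j,\beta_j\in(0,1]$ for $j=0,\dots,K$, and a large integer $D$. Put $d_j=D^{j+1}$ for $j\ge-1$, and write $x=(x_0,\dots,x_K)$ with $x_j\in\R^{d_j}$. Let $\mathcal G_j$ be the law of a $d_j\times d_{j-1}$ matrix with independent $\mathcal N(0,1/d_j)$ entries. Such a matrix has norm above $1+D^{-1/2}+t$ with probability at most $e^{-d_jt^2/2}$ \citep[Theorem II.13]{davidson2001}. Hence both conditioning events below have probability tending to $1$ as $D\to\infty$.

Draw independent matrices $G_j\sim\mathcal G_j$ once, conditioned on $\|G_j\|\le(6/5)^{1/(K+1)}$. Note that $G_0$ is a vector. The vectors $g_j:=G_j\cdots G_0$ satisfy $\|g_j\|\le6/5$.

To sample a loss, draw independent $\Xi_j\sim\mathcal G_j$ conditioned on $\|\Xi_j\|\le2$, and put $Y_j=\beta_jG_j+\Xi_j$. By rotation invariance, $\E\,\Xi_j=0$ and $\E\,\Xi_j\Xi_j^\top=c_jI$, where $c_j\le4d_{j-1}/d_j=4/D$. For matrices $W=(W_1,\dots,W_K)$, define the block bidiagonal map $B_W$ by
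\[
(B_Wx)_j=\alpha_jx_j-W_{j+1}^\top x_{j+1}\quad(j<K),\qquad(B_Wx)_K=\alpha_Kx_K.
\]
The loss is
\[
f_Y(x)=\tfrac12\|B_Yx\|^2-\tfrac12\sum_{j=1}^Kc_j\|x_j\|^2-\frac{\alpha_0}{\beta_0}\langle Y_0,x_0\rangle.
\]
Since $\|Y_j\|\le4$, we have $\|B_Y\|\le5$. Back substitution bounds $\|B_Y^{-1}\|$ by a constant that depends only on $K$ and the $\alpha_j$. So for large $D$ every loss is convex, and Assumption \ref{as.1} holds with $L=25$.

Let $B$ denote $B_W$ with $W_j=\beta_jG_j$. The terms in $c_j$ cancel the contribution of the noise, so
\begin{align}\label{eq.F}
F(x)=\tfrac12\|Bx\|^2-\alpha_0\langle G_0,x_0\rangle.
\end{align}
With $r=Bx$, block $0$ of $\nabla F(x)$ is $\alpha_0(r_0-G_0)$, and block $j\ge1$ is $\alpha_jr_j-\beta_jG_jr_{j-1}$. Setting these to zero gives
\begin{align}\label{eq.res}
(Bx^*)_j=\pi_jg_j,\qquad\pi_j:=\prod_{i=1}^j\frac{\beta_i}{\alpha_i},\qquad h(x)=\tfrac12\sum_{j=0}^K\|(Bx)_j-\pi_jg_j\|^2.
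\end{align}

\subsection{A Key Lemma}
\begin{lemma}\label{lem.chain}
Let $\sigma_j^2=1/(1+N\beta_j^2)$. If $D$ is large enough, then every $(K,N)$-algorithm has $h(\hat x)\ge\frac14\pi_K^2\prod_{j=0}^K\sigma_j^2$ with probability at least $0.95$.
\end{lemma}
\begin{proof}
Drop the conditioning on the norms of the $G_j$ and of the $N$ copies of the $\Xi_j$, while still answering queries by \eqref{eq.F}. Extend the algorithm arbitrarily to inadmissible inputs. This changes every probability by $o(1)$ as $D\to\infty$, uniformly over algorithms. Condition on the algorithm's seed and on all sampled $Y_j$. The entries of the $G_j$ are then independent Gaussians with known means, and those of $G_j$ have variance $\sigma_j^2/d_j$.

We use Gaussian conditioning, as in \citep{bolthausen2014}. Suppose that adaptively chosen products $G_ju$ and $G_j^\top v$ have been revealed, with the vectors $u$ spanning $\mathcal U$ and the vectors $v$ spanning $\mathcal W$. Each is a linear observation, chosen from what is already known. So the matrices remain conditionally independent, and $G_j$ is distributed as a known matrix plus $\Pi_{\mathcal W^\perp}G_j'\Pi_{\mathcal U^\perp}$. Here $\Pi$ denotes orthogonal projection, and $G_j'$ has independent $\mathcal N(0,\sigma_j^2/d_j)$ entries.

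Let $x^{(1)},\dots,x^{(K)}$ be the queries, put $x^{(K+1)}=\hat x$, and write $r^{(t)}=Bx^{(t)}$. Once $x^{(t)}$ is chosen, we reveal information in two stages.
\begin{enumerate}
\item[(a)] Reveal $G_j^\top x_j^{(t)}$ for all $j\ge1$. This determines $r^{(t)}$.
\item[(b)] If $t\le K$, reveal $G_jr_{j-1}^{(t)}$ for all $j\ge1$, and the whole matrix $G_{t-1}$. This determines $F(x^{(t)})$ and $\nabla F(x^{(t)})$.
\end{enumerate}
Let $u_k$ be the component of $g_k$ orthogonal to $r_k^{(1)},\dots,r_k^{(k+1)}$, and set $u_{-1}=g_{-1}=1$.

Fix $k\in\{0,\dots,K\}$, and condition on everything revealed through stage (a) of round $k+1$. Then $g_{k-1}$ and $u_{k-1}$ are known. The matrix $G_k$ has been applied only to $r_{k-1}^{(1)},\dots,r_{k-1}^{(k)}$, and its transpose at most to $x_k^{(1)},\dots,x_k^{(k+1)}$. Hence $g_k=G_kg_{k-1}$ is distributed as a known vector plus $\Pi_{\mathcal W^\perp}G_k'u_{k-1}$, where $\mathcal W$ lies in the span of those $x_k^{(t)}$.

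Project $g_k$ onto the orthogonal complement of $\{x_k^{(t)},r_k^{(t)}:t\le k+1\}$. This is a known subspace of dimension at least $d_k-2K-2$. The projection has norm at most $\|u_k\|$, and it is an isotropic Gaussian vector with variance $\sigma_k^2\|u_{k-1}\|^2/d_k$ per coordinate. A noncentral $\chi^2$ variable stochastically dominates the central one. So $\|u_k\|^2$ conditionally dominates
\[
\sigma_k^2\|u_{k-1}\|^2\,\chi^2_{d_k-2K-2}/d_k.
\]
The ratio $\chi^2_{d_k-2K-2}/d_k$ tends to $1$ in probability. A union bound over $k$ gives $\|u_K\|^2\ge\frac12\prod_j\sigma_j^2$ with probability $1-o(1)$. Finally, \eqref{eq.res} yields $h(\hat x)\ge\frac12\|r_K^{(K+1)}-\pi_Kg_K\|^2\ge\frac12\pi_K^2\|u_K\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.blur}}
i) Take $\beta_j=2^{j-K}/\sqrt N$ and $\alpha_j=\frac14\beta_jN^{2^{-j-1}}$. Both lie in $(0,1]$, and
\[
\prod_j\sigma_j^{-2}\le\prod_{i\ge0}(1+4^{-i})\le2e^{1/3}<3.
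\]
So the event of Lemma \ref{lem.chain} implies $h(\hat x)\ge\pi_K^2/12$.

To bound $\|x^*\|$, put $R_j=\pi_j/\alpha_j$ and $X_j=\|x_j^*\|/R_j$. The parameters give $R_j/R_{j-1}=\beta_j\alpha_{j-1}/\alpha_j^2=2$. By \eqref{eq.res}, $X_K\le6/5$, and for $j<K$ we have $\alpha_jx_j^*=\pi_jg_j+\beta_{j+1}G_{j+1}^\top x_{j+1}^*$. Therefore
\[
X_j\le\frac65+\frac65\cdot\frac{2\beta_{j+1}}{\alpha_j}X_{j+1},\qquad\frac{2\beta_{j+1}}{\alpha_j}=16N^{-2^{-j-1}}\le16N^{-2^{-K}}\le\frac12.
\]
Backward induction gives $X_j\le3$. Thus $\|x^*\|^2\le9\sum_jR_j^2\le12\pi_K^2/\alpha_K^2=:R^2$. With $L=25$, the error on the event of Lemma \ref{lem.chain} is at least
\[
\frac{LR^2\alpha_K^2}{3600}=\frac{LR^2N^{-1+2^{-K}}}{57600}.
\]

ii) Take $\alpha_j=\alpha=10/\sqrt\kappa\le1$ and $\beta_j=\beta=1/\sqrt N\le\alpha/10$. The least singular value of $B$ is at least $\alpha-\frac65\beta\ge\alpha/2$. So $F$ is strongly convex with modulus $\alpha^2/4=L/\kappa$. By \eqref{eq.res}, $h(0)\le\frac12(\frac65)^2\sum_{j\ge0}100^{-j}\le1=:\Delta$. Since $\sigma_j^2=\frac12$, the error on the event of Lemma \ref{lem.chain} is at least
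\[
\frac14\Big(\frac\kappa{100N}\Big)^K2^{-K-1}=\frac\Delta8\Big(\frac\kappa{200N}\Big)^K.
\]
In both parts, taking expectations and fixing worst matrices $G_j$ completes the proof. Probability $0.9$ would already suffice. \qed

\section{Proofs for Finite Sums and the Trade-Off}
\subsection{Proof of Proposition \ref{prop.finite}}
In both constructions the losses are quadratics with bounded coefficients, and the Hessian of $F$ has its eigenvalues in the open interval $(0,L)$. Given the random instance $\mathcal D$, draw $kn$ independent losses from it, and let $\hat F$ be their average. Append $n$ copies of $f^\circ:=F+k(F-\hat F)$. The resulting list has average exactly $F$, so the answers to all queries are unchanged.

For fixed $k$ and $n\to\infty$, the law of large numbers shows that $f^\circ$ is convex and $L$-smooth with probability tending to $1$. We condition on this event. Moreover, $N$ uniform draws from the list avoid the appended copies and repeat no index, except with probability at most $N/(k+1)+N^2/(kn)$. Before the conditioning, such draws are independent samples from $\mathcal D$. So by taking $k$ and then $n$ large, the joint law of $F$ and the sample can be made arbitrarily close to the original one in total variation. The proofs above leave slack in their probabilities, so the bounds persist. \qed

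\subsection{Proof of Theorem \ref{thm.c}}
\textbf{Lower bound.} Let $K=K_\epsilon(N)$. Theorem \ref{thm.blur} i) and monotonicity in $N$ give $\Ec(0,N)\ge2^{-16}LR^2>\epsilon$, so $K\ge1$. Corollary \ref{cor.miss} gives $2K\ge K+1\ge2^{-16}\min\{\sqrt{\kappa_\epsilon},\kappa_\epsilon/N\}$.

If $N<32^{2^K}$, then $2^K>\ln N/\ln32\ge\Gamma/5$. Otherwise Theorem \ref{thm.blur} i) applies, and
\[
2^{-K}\ln N\le\ln(2^{16}N/\kappa_\epsilon)\le17\ln(2+N/\kappa_\epsilon).
\]
In either case $K\ge\log_2\Gamma-5$. These three bounds on $K$ together give the claimed order.

\textbf{Upper bound.} There are three cases.
\begin{enumerate}
\item[(a)] $N<16\sqrt{\kappa_\epsilon}$. By \eqref{eq.agd}, $\lceil2\sqrt{\kappa_\epsilon}\rceil$ full gradients suffice. Also $\min\{\sqrt{\kappa_\epsilon},\kappa_\epsilon/N\}\ge\sqrt{\kappa_\epsilon}/16$.
\item[(b)] $16\sqrt{\kappa_\epsilon}\le N<64\kappa_\epsilon$. Apply Proposition \ref{prop.up} ii) with $j=\lceil100\kappa_\epsilon/N\rceil\le N/2$. Here $\kappa_\epsilon/N\le\sqrt{\kappa_\epsilon}$ and $\log_2N\le7\Gamma$, so the number of full gradients has the claimed order.
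\item[(c)] $N\ge64\kappa_\epsilon$. Let $t=N/(32\kappa_\epsilon)\in[2,N)$ and $K=\lceil\log_2(\ln N/\ln t)\rceil$. Then $1\le K\le\lceil\log_2\log_2N\rceil$, so Proposition \ref{prop.up} i) applies. It gives error at most $32LR^2t/N=\epsilon$. Since $2+32t\le t^7$, we have $K\le\log_2(7\Gamma)+1\le\log_2\Gamma+4$. \qed
\end{enumerate}

\subsection{Proof of Theorem \ref{thm.sc}}
The upper bound is Proposition \ref{prop.up} iii). For the lower bound, take $\tau=K+1$ in Theorem \ref{thm.miss}. Then $1/\rho\le2(1+N/K)$ and $\kappa-1\ge\kappa/2$, so $1/\sqrt{\rho(\kappa-1)}\le2\omega$. Now use $1+2\omega\le(1+\omega)^2$ and $K+1\le2K$. The last claim combines Proposition \ref{prop.up} iv) with Theorem \ref{thm.blur} ii). \qed

\end{document}
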